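# Two Blocks per Neuron: A Direct Proof of Uniform Approximation for Conformal Symplectic Neural Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural flows with a built-in geometric constraint should still be able to approximate the dynamics they are designed for. Xu and Yaguchi proved this for CoSynFlow, their conformal symplectic architecture for dissipative Hamiltonian systems. Their proof, however, goes through the universality of time-dependent symplectic neural flows, and hence through a lemma of Turaev. We give a direct proof of the full theorem. The Hamiltonian is approximated by a sum of neurons, two blocks with explicit potentials carry out an Euler step for each neuron, and the usual error estimate for Euler's method finishes the argument. The only outside result is the $C^1$ density of one-hidden-layer networks, which the original proof also needs.

## 1 Introduction

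Structure-preserving networks obtain their geometric guarantees by composing maps of a very restricted kind. In Hamiltonian dynamics these are usually gradient shears, which update the momenta from the positions or the positions from the momenta [2, 3]. It is easy to see that such compositions are symplectic. It is harder to see that they can follow a Hamiltonian that couples positions and momenta arbitrarily.

CoSynFlow, introduced by Xu and Yaguchi [1], adds momentum scalings to the shears in order to model linear dissipation. Its main guarantee [1, Theorem 2] is that one choice of parameters approximates the true flow uniformly over a compact set of initial states and a whole time interval.

A proof has to overcome three difficulties. First, the Hamiltonian need not be separable. In [1] this is handled by following the five-step argument of [3], whose key step is Turaev's approximation of short Hamiltonian flows by flows of time-dependent separable systems [4, Lemma 1]. Second, the flow is not symplectic. In [1] the dissipation is removed by a time-dependent change of variables, and the hypotheses are transferred to the new system. Third, the blocks are rigid: each repeats the same shear twice, and every shear carries a factor of the query time. In [1] the network is put in a normal form, and the potentials are recovered from a triangular system.

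We replace this chain by writing the potentials down. The proof has three ingredients:

- **An exact identity for one neuron.** The Hamiltonian flow of $f(u\cdot q+v\cdot p)$ is a gradient shear conjugated by a linear gradient shear. This replaces Turaev's lemma.
- **Two blocks per neuron.** A pair of consecutive blocks realizes this conjugation, and its scalings supply the right share of the dissipation. No change of variables, normal form or matching is needed.
- **One error estimate.** The network is then the $N$-th iterate of a perturbed Euler step for the original equation. A single recursion controls the errors from the Hamiltonian, the splitting and the time factor.

## 2 Related Work

**Approximation by Position and Momentum Shears.** Turaev [4] proved that compositions of Hénon-like maps approximate symplectic diffeomorphisms, and the universality theorems for SympNets and SympFlow rest on that work [2, 3]. Berger and Turaev [5] later gave a short proof that shears generate a dense group of Hamiltonian maps. They use one limit of products for sums of Hamiltonians and a second, of commutators, for Poisson brackets, and they express trigonometric polynomials through double brackets. Our argument needs only the counterpart of the first limit, because a conjugation produces the coupled terms exactly.

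**Ridge Hamiltonians and Kick Factorizations.** The closest argument to ours is that of Tapley [6], who approximates a Hamiltonian by a sum of ridge functions and composes their explicit flows, building on Feng and Wang [7]. We take this strategy from there. It is also the strategy of Andersén–Lempert theory and its symplectic version [8, 9]. Conjugating shears by linear symplectic maps is likewise an established idea, used in the kick factorizations of accelerator physics [10]. Tapley's theorem concerns conservative systems at a fixed time, and ridge flows are themselves layers of that architecture. What we add is their realization by the blocks of [1], with dissipation and uniformly in time.

**Dissipative and Time-Adaptive Models.** Splitting a conformal Hamiltonian field into its Hamiltonian and scaling parts is classical [11]. Gong et al. [12] prove density of conformal symplectic networks at a fixed step by reduction to the symplectic case. Janik and Benner [13] show that shears scaled by the time step always have a separable generator at time zero. Our proof uses no symplectic universality theorem, and Section 4.3 explains why the obstruction of [13] does not affect uniform approximation.

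## 3 Preliminaries and Problem Setting

### 3.1 Dissipative Hamiltonian Systems

Write $z=(q,p)\in\mathbb R^{2d}$, $\omega=\sum_i \mathrm dq_i\wedge \mathrm dp_i$ and $J=\left(\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right)$. Norms are Euclidean. For $H\in C^2(\mathbb R^{2d})$ and $\gamma\in\mathbb R$, let $\varphi^t$ be the flow of

$$
X=J\nabla H+\gamma Z,\qquad Z(q,p)=(0,p). \tag{1}
$$

The dissipative case treated in [1] is $\gamma<0$. The sign plays no role below.

### 3.2 The CoSynFlow Architecture

For scalar functions $A,B$ on $\mathbb R^d$ and $\lambda>0$, put

$$
P_A(q,p)=(q,\,p-\nabla A(q)),\qquad Q_B(q,p)=(q+\nabla B(p),\,p),\qquad C_\lambda(q,p)=(q,\,\lambda p).
$$

A block is a map of the form

$$
F_\lambda[A,B]=C_\lambda\circ P_A\circ Q_B\circ P_A\circ C_\lambda .
$$

The model of [1] with depth $L$ is

$$
\widehat\Phi^t_\theta=F^t_L\circ\cdots\circ F^t_1,\qquad
F^t_\ell=F_{\lambda_\ell}\Big[\tfrac t2\widetilde A_\ell(\cdot\,;t),\;t\widetilde B_\ell(\cdot\,;t)\Big],\qquad
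\lambda_\ell=e^{\gamma t\alpha_\ell/2}. \tag{2}
$$

The allocations $\alpha_\ell$ come from a softmax and sum to one. The potentials are $\widetilde A_\ell=a_\ell H_q+\delta A_\ell$ and $\widetilde B_\ell=b_\ell H_p+\delta B_\ell$. Here $H_q,H_p$ are known parts of $H$, the coefficients $a_\ell,b_\ell$ are scalars, and $\delta A_\ell(q;t)$, $\delta B_\ell(p;t)$ are smooth networks. The approximation theorem concerns a single system, so the conditioner of [1] is constant and we absorb it into $\theta$.

### 3.3 Density of Networks

We use one classical result.

**Density theorem** (Hornik [14, Theorem 3]). *Let $\sigma:\mathbb R\to\mathbb R$ be smooth, bounded and nonconstant. On any compact set, every function in $C^1(\mathbb R^n)$ can be approximated uniformly, together with its gradient, by finite sums $\sum_j c_j\,\sigma(w_j\cdot x+\beta_j)$.*

As in [1], the networks $\delta A_\ell,\delta B_\ell$ have unrestricted width and form a class that is dense in $C^1$ on compact subsets of $\mathbb R^d\times[0,T]$. By the density theorem, one hidden layer with inputs $(x,t)$ suffices.

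## 4 Methodology: Two Blocks per Neuron

### 4.1 A Neuron as a Conjugated Shear

By a *neuron* we mean a function $g(q,p)=f(u\cdot q+v\cdot p)$, where $f$ is smooth, $u,v\in\mathbb R^d$, and no entry of $v$ is zero. Put

$$
S=\operatorname{diag}(u_i/v_i),\qquad W(q)=-\tfrac12\,q\cdot Sq,\qquad V(p)=f(v\cdot p),
$$

so that $S$ is symmetric and $Sv=u$. For $h,s\in\mathbb R$ define

$$
R^{h,s}=P_{-sW}\circ Q_{hV}\circ P_{sW}.
$$

With $\tau=h f'(s\,u\cdot q+v\cdot p)$, the three shears act in turn as

$$
(q,p)\;\mapsto\;(q,\;p+sSq)\;\mapsto\;(q+\tau v,\;p+sSq)\;\mapsto\;(q+\tau v,\;p-s\tau u).
$$

Since $J\nabla g=f'(u\cdot q+v\cdot p)\,(v,-u)$, this gives

$$
R^{0,s}=\mathrm{id},\qquad R^{h,1}=\mathrm{id}+h\,J\nabla g. \tag{3}
$$

### 4.2 Realization by a Pair of Blocks

A block has the same shear on both sides of $Q$, whereas $R^{h,s}$ has opposite shears. A second block corrects the sign. The definitions give $P_A\circ P_{A'}=P_{A+A'}$ and $P_{\mu A}\circ C_\mu=C_\mu\circ P_A$, so

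$$
\begin{aligned}
F_\lambda[-\lambda^2sW,\,0]\circ F_\lambda[sW,\,hV]
&=C_\lambda\circ P_{-2\lambda^2sW}\circ C_{\lambda^2}\circ P_{sW}\circ Q_{hV}\circ P_{sW}\circ C_\lambda\\
&=C_{\lambda^3}\circ R^{h,s}\circ C_\lambda .
\end{aligned} \tag{4}
$$

### 4.3 The Time Factor

We would like to take $s=1$, but every shear in (2) is the identity at $t=0$. In fact, the time derivative of (2) at $t=0$ is $\gamma Z$ plus the field of a separable Hamiltonian, as in [13]. For $N$ steps we therefore take

$$
h=t/N,\qquad s=1-e^{-Nt}. \tag{5}
$$

By (3), using this $s$ in place of $1$ costs only $O(h(1-s))$ per step. For all $t\ge0$,

$$
h(1-s)=N^{-2}\,(Nt)\,e^{-Nt}\le N^{-2}, \tag{6}
$$

which is the order of the local error that Euler's method makes anyway.

## 5 Theoretical Guarantees

We keep the numbering of [1]. Theorem 1 and its corollary are elementary, and we include their standard proofs for completeness. The new proof is that of Theorem 2.

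**Theorem 1 (Exact conformal symplecticity [1]).** *Let the potentials in (2) be $C^2$ in the space variable, and let the constants $\alpha_\ell$ sum to one. Then each $\widehat\Phi^t_\theta$ is an explicitly invertible $C^1$ diffeomorphism of $\mathbb R^{2d}$, and*

$$
(\widehat\Phi^t_\theta)^*\omega=e^{\gamma t}\omega,\qquad \det D\widehat\Phi^t_\theta=e^{d\gamma t},\qquad \widehat\Phi^0_\theta=\mathrm{id}.
$$

**Corollary 1 (Composition [1]).** *For $t_1,\dots,t_k\in[0,T]$, the map $\widehat\Phi^{t_k}_\theta\circ\cdots\circ\widehat\Phi^{t_1}_\theta$ pulls $\omega$ back to $e^{\gamma(t_1+\cdots+t_k)}\omega$.*

**Theorem 2 (Uniform approximation [1]).** *Let $H\in C^2(\mathbb R^{2d})$, $\gamma\in\mathbb R$ and $T>0$. Suppose that $K,K'\subset\mathbb R^{2d}$ are compact and that $\varphi^t(K)\subset\operatorname{int}K'$ for all $t\in[0,T]$. Given $\varepsilon>0$, one can choose a depth $L$ and a parameter vector $\theta$, neither depending on $t$, so that*

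$$
\sup_{z\in K}\ \sup_{t\in[0,T]}\big\|\widehat\Phi^t_\theta(z)-\varphi^t(z)\big\|<\varepsilon
$$

*and $(\widehat\Phi^t_\theta)^*\omega=e^{\gamma t}\omega$ for all $t\in[0,T]$. One may take $\alpha_\ell=1/L$ and $a_\ell=b_\ell=0$.*

*Proof sketch.* Approximate $H$ in $C^1$ by a sum of $m$ neurons, and give each neuron the pair of blocks (4). By (3) and (6), these $2m$ blocks perform an Euler step for (1) up to a small error. Repeat the step $N$ times, and then replace the explicit potentials by networks. Appendix A.2 gives the full proof.

## 6 Conclusion

The approximation theorem for CoSynFlow follows from the identities (3) and (4) and the convergence of Euler's method. The argument stays with the original autonomous equation throughout. Before the final passage to networks, every potential is zero, a single neuron, or a diagonal quadratic form with a time-dependent coefficient. Like the original proof, this one shows that suitable parameters exist and does not address whether training finds them.

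## Appendix A: Proofs

### A.1 Proof of Theorem 1 and Corollary 1

Since the Hessian of $A$ is symmetric,

$$
P_A^*\omega=\omega-\sum_{i,j}\partial_i\partial_jA\;\mathrm dq_i\wedge\mathrm dq_j=\omega .
$$

In the same way $Q_B^*\omega=\omega$, while $C_\lambda^*\omega=\lambda\omega$. These three maps have Jacobian determinants $1$, $1$, $\lambda^d$ and $C^1$ inverses $P_{-A}$, $Q_{-B}$, $C_{1/\lambda}$. Conformal factors and determinants multiply under composition, and $\prod_\ell\lambda_\ell^2=e^{\gamma t}$. At $t=0$ all factors in (2) are the identity. Both statements follow. ∎

### A.2 Proof of Theorem 2

We may assume $\varepsilon\le1$. Let $\Omega$ be a closed ball containing every point within distance $1$ of $K'$. Let $M$ bound $\|X\|$ and $\|DX\|$ on $\Omega$, so that $X$ is $M$-Lipschitz there. Put $\eta=\varepsilon e^{-MT}/(4T)$.

*Choice of neurons.* The density theorem with $\sigma=\tanh$ gives $G=\sum_{j=1}^m f_j(u_j\cdot q+v_j\cdot p)$, with $m\ge1$ and smooth $f_j$, such that

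$$
\max_\Omega\|\nabla G-\nabla H\|<\eta .
$$

This strict inequality survives small changes of the $v_j$, so we may assume that none of their entries is zero. Let $W_j$, $V_j$ and $R_j^{h,s}$ be the objects of Section 4.1 for the $j$-th neuron.

*One step.* For $h,s\in\mathbb R$ define

$$
\Psi_{h,s}=\big(C_{\lambda^3}\circ R_m^{h,s}\circ C_\lambda\big)\circ\cdots\circ\big(C_{\lambda^3}\circ R_1^{h,s}\circ C_\lambda\big),\qquad \lambda=e^{\gamma h/(4m)} .
$$

This map is smooth in $(h,s,z)$. By (3), each of its factors is the identity at $h=0$, for every $s$. Hence

$$
\Psi_{h,s}(z)=z+h\,Y(h,s,z),\qquad Y(h,s,z)=\int_0^1(\partial_h\Psi)_{rh,s}(z)\,\mathrm dr,
$$

and $Y$ is smooth. By the chain rule, $Y(0,1,\cdot)$ is the sum of the $h$-derivatives of the factors at $h=0$, $s=1$. The maps $R_j^{h,1}$ contribute $J\nabla G$ in total by (3), and each of the $m$ pairs of scalings contributes $(\gamma/m)Z$. Thus $Y(0,1,\cdot)=J\nabla G+\gamma Z$, which is within $\eta$ of $X$ on $\Omega$. Let $c$ be a Lipschitz constant of $Y$ on $[0,T]\times[0,1]\times\Omega$. On that set,

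$$
\|\Psi_{h,s}(z)-z-hX(z)\|\le h\eta+c\,h^2+c\,h(1-s). \tag{7}
$$

*Iteration.* The constants $c$ and $M$ are now fixed. Choose an integer $N$ so large that

$$
\rho:=T\eta+\frac{(c+M^2)T^2+c}{N}\le 2T\eta=\frac\varepsilon2\,e^{-MT}.
$$

Let $z\in K$ and $t\in[0,T]$, and take $h,s$ from (5). For $0\le k\le N$ put

$$
z_k=\varphi^{kh}(z),\qquad y_k=(\Psi_{h,s})^k(z),\qquad \Delta_k=\|y_k-z_k\| .
$$

The exact trajectory stays in $K'$ and has speed at most $M$, so for $k<N$

$$
\|z_{k+1}-z_k-hX(z_k)\|\le\int_0^h\|X(\varphi^r(z_k))-X(z_k)\|\,\mathrm dr\le M^2h^2 .
$$

If $\Delta_k\le1$, then $y_k\in\Omega$. Applying (7) at $y_k$ and using (6) and $h\le T/N$, we get

$$
\Delta_{k+1}\le(1+hM)\,\Delta_k+\rho/N .
$$

Starting from $\Delta_0=0$, induction gives $\Delta_k\le\frac kN\,\rho\,e^{khM}\le\varepsilon/2$, which also maintains the condition $\Delta_k\le1$. At $k=N$ this reads

$$
\big\|(\Psi_{h,s})^N(z)-\varphi^t(z)\big\|\le\varepsilon/2\qquad\text{for all } z\in K,\ t\in[0,T]. \tag{8}
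$$

*The potentials.* Take $L=2mN$ and $\alpha_\ell=1/L$, so that $\lambda_\ell=e^{\gamma t/(2L)}=\lambda$ for every $\ell$. The function $\kappa(t)=\int_0^Ne^{-rt}\,\mathrm dr$ is smooth on $\mathbb R$ and satisfies $t\kappa(t)=s$. For $j=1,\dots,m$ set

$$
\begin{aligned}
\widetilde A_{2j-1}&=2\kappa(t)\,W_j(q), &\qquad \widetilde B_{2j-1}&=V_j(p)/N,\\
\widetilde A_{2j}&=-2e^{\gamma t/L}\kappa(t)\,W_j(q), &\qquad \widetilde B_{2j}&=0,
\end{aligned} \tag{9}
$$

and repeat this list of $2m$ blocks $N$ times. Then $F^t_{2j-1}=F_\lambda[sW_j,hV_j]$ and $F^t_{2j}=F_\lambda[-\lambda^2sW_j,0]$. By (4), the composition (2) with these potentials is exactly $(\Psi_{h,s})^N$.

*Passage to networks.* Keep $L$ fixed and set $a_\ell=b_\ell=0$. The potentials (9) are smooth on $\mathbb R^d\times\mathbb R$. By Section 3.3, each is the limit of a sequence of networks, in $C^1$ on compact subsets of $\mathbb R^d\times[0,T]$. Each of the $5L$ elementary maps in (2) then converges to its explicit counterpart, uniformly on compact subsets of $[0,T]\times\mathbb R^{2d}$.

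Regard these maps as continuous self-maps of $[0,T]\times\mathbb R^{2d}$ that fix $t$. Locally uniform convergence of such maps is preserved by composition: the images of a compact set under the inner maps lie in one compact set, on which the outer maps converge uniformly to a uniformly continuous limit. So for some choice $\theta$ of the network weights, $\widehat\Phi^t_\theta(z)$ is within $\varepsilon/4$ of $(\Psi_{h,s})^N(z)$ for all $z\in K$ and $t\in[0,T]$.

With (8), the total error is at most $3\varepsilon/4<\varepsilon$. The identity $(\widehat\Phi^t_\theta)^*\omega=e^{\gamma t}\omega$ was proved in A.1. ∎
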